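# A Telescoping Proof of the Regret Bound for Contextual Bandits with Causal Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a short, self-contained proof of the main regret theorem of Gong and Zhang (2023). That theorem bounds the regret of inverse gap weighting, after causal bounds have pruned the function space and the action sets, by $\mathcal O\big(\sqrt{\mathbb E_W[|\mathcal A^*(W)|]\,T\log(\delta^{-1}|\mathcal F^*|\log T)}\big)$. We measure a predictor by its largest error after discounting half of each action's true gap. One elementary inequality for this potential telescopes over the epochs, so neither a policy space nor an induction over epochs is needed. The original algorithm comes with two learning rates. For the averaged rate, we prove the bound for every horizon. For the context-dependent rate, we prove it with an additional lower-order term, and we show by an example that such a term cannot be omitted.

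## 1 Introduction

Confounded expert data may not identify the reward function of a contextual bandit, but they can confine each of its values to an interval. Gong and Zhang (2023) use these causal bounds to discard functions and actions, and run inverse gap weighting (IGW) on what remains. Their main result, Theorem 3.3, gives a regret bound that is logarithmic in the number of remaining functions and depends on the *average* number of remaining actions.

The difficulty is a circular dependence. A predictor is accurate only on the actions that its predecessor sampled often, and which actions were sampled often depends on the accuracy of that predecessor. The original proof handles this by passing to a product measure on all policies. It then proves, by a simultaneous induction over epochs, two inequalities between the true and estimated regret of every policy.

We make three contributions. First, we replace that argument by one inequality about three vectors (Lemma 3.1), which telescopes. Second, we derive the theorem from it with no extra logarithmic factor and with explicit constants. We also prove the least squares estimate, using only Hoeffding's lemma and Markov's inequality. Third, we settle in what sense the theorem holds for the context-dependent learning rate. It holds with an instance-independent constant once the horizon passes an instance-dependent threshold, and it is false without such a threshold.

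### 1.1 Related work

IGW is due to Abe and Long (1999). Foster and Rakhlin (2020, Lemma 3) bound its one-round regret by the squared error of the *current* predictor, which calls for an online regression oracle. Lemma 3.1 is modelled on their inequality and uses AM–GM in the same way. It charges the error of the *next* predictor instead, which is what offline regression controls.

Simchi-Levi and Xu (2022) gave the first analysis of IGW with an offline oracle, building on the comparison of true and estimated regrets in Agarwal et al. (2014). Gong and Zhang (2023) follow that analysis. Xu and Zeevi (2020) use a different, per-context potential argument to analyze an optimistic algorithm.

The closest work is Qin and Zhang (2026). They already analyze offline-oracle algorithms one context at a time, in a much more general framework, and their bound involves a complexity measure averaged over contexts. Their argument uses low-regret and coverage properties (their Lemma 1), an off-policy evaluation bound (Lemma 4), and a comparison of true and estimated regrets in all epochs up to a threshold (Lemma 5). Inequality (4) below is our counterpart of that comparison. Our simplification is to define its slack from the current predictor alone. The comparison then follows at once from the definition, and the slack cancels when the epochs are summed.

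The least squares estimate in Lemma 3.2 is standard; see Agarwal et al. (2012). We prove it by the usual exponential moment method, as in Zhang (2006).

## 2 Preliminaries

*Contextual bandit.* The action set $\mathcal A$ is finite. In round $t$, a context $w_t$ is drawn independently of the history $\mathcal H_{t-1}$, with the law of a fixed variable $W$. The agent chooses $a_t$ and receives $y_t\in[0,1]$, where
$$\mathbb E[y_t\mid\mathcal H_{t-1},w_t,a_t]=f^*(w_t,a_t),\qquad f^*(w,a)=\mathbb E[Y\mid do(a),w].$$
The agent knows a finite class $\mathcal F$ of functions $\mathcal W\times\mathcal A\to[0,1]$ and causal bounds $l(w,a)$ and $h(w,a)$.

**Assumption 2.1** *The function $f^*$ belongs to $\mathcal F$, and $l\le f^*\le h$.*

*Pruning.* Define
$$\mathcal F^*=\{f\in\mathcal F: l\le f\le h\},\qquad \mathcal A^*(w)=\bigcup_{f\in\mathcal F^*}\arg\max_{a\in\mathcal A}f(w,a).$$
Then $f^*\in\mathcal F^*$, so $\mathcal A^*(w)$ contains an optimal action. Write $K(w)=|\mathcal A^*(w)|$ and $\bar K=\mathbb E_W[K(W)]$. Throughout, $\mathbb E_W$ averages over a fresh context with everything else held fixed.

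*Regret.* Let $\Delta(w,a)=\max_b f^*(w,b)-f^*(w,a)$. The expected regret bounded in Gong and Zhang (2023, Theorem 3.3 and Appendix B.8) is
$$R_T=\sum_{t=1}^T\mathbb E[\Delta(w_t,a_t)\mid\mathcal H_{t-1}].$$

*Inverse gap weighting.* Let $f$ be a vector indexed by $K$ actions, and let $\gamma>0$. Fix a maximizer $\hat a$ of $f$, called the greedy action, and put $\hat\Delta(a)=f(\hat a)-f(a)$. The distribution $p=\mathrm{IGW}(f,\gamma)$ gives mass $1/(K+\gamma\hat\Delta(a))$ to each $a\ne\hat a$. The remaining mass, which is at least $1/K$, goes to $\hat a$. Hence every action satisfies
$$p(a)\hat\Delta(a)\le\frac1\gamma,\qquad \frac1{p(a)}\le K+\gamma\hat\Delta(a).\tag{1}$$

**Example.** Let $\mathcal A=\{1,\dots,k\}$, $\mathcal W=\{0,1\}$ and $\mathbb P(W=1)=1/k$. Take deterministic rewards, $l\equiv0$, $h\equiv1$ and $\mathcal F=\{f_1,\dots,f_k\}$, where
$$f_i(0,a)=\mathbf 1\{a=1\},\qquad f_i(1,a)=\mathbf 1\{a=i\}.$$
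All $k$ actions survive at the rare context, but $\bar K<2$. This example will separate the two learning rates.

## 3 Regret Analysis via a Potential Function

### 3.1 Algorithm and guarantee

Fix $T\ge3$, $\delta\in(0,1)$ and a tuning constant $\eta>0$. Put
$$L=\log(2\delta^{-1}|\mathcal F^*|\log T),\qquad M=\lceil\log_2T\rceil,\qquad n_m=2^{m-1}.$$
Epoch 1 consists of rounds 1 and 2. Epoch $m\ge2$ consists of the rounds $n_m<t\le\min\{2n_m,T\}$.

---

**Algorithm 1** IGW with causal bounds (Gong and Zhang, 2023, Algorithm 3)

For each epoch $m=1,\dots,M$:

1. Choose $\hat f_m\in\mathcal F^*$ minimizing $\sum_t(f(w_t,a_t)-y_t)^2$ over all earlier rounds.
2. Let $p_m(\cdot\mid w)=\mathrm{IGW}(\hat f_m(w,\cdot),\gamma_m(w))$ on the action set $\mathcal A^*(w)$.
3. In each round $t$ of the epoch, draw $a_t\sim p_m(\cdot\mid w_t)$.

---

Ties are broken by any fixed rule, and $\gamma_1=1$. For $m\ge2$, the original paper asserts its theorem for two learning rates:
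$$\text{averaged: }\ \gamma_m(w)=\sqrt{\eta\bar Kn_m/L},\qquad\quad\text{context-dependent: }\ \gamma_m(w)=\sqrt{\eta K(w)n_m/L}.$$
The first appears in its Appendix A.6, and the second in line 8 of its Algorithm 3.

Let $d$ be the smallest positive value of $\mathbb E_W\sum_{a\in\mathcal A^*(W)}(f-f^*)^2(W,a)$ over $f\in\mathcal F^*$, with $d=\infty$ if there is none. Since $\mathcal F^*$ is finite, $d>0$ automatically.

**Theorem 3.1** *Under Assumption 2.1, each of the following holds with probability at least $1-\delta$.*

*(i) With the averaged rate,*
$$R_T\le18+\Big(\frac{14}{\sqrt\eta}+336\sqrt\eta\Big)\sqrt{\bar KTL}.\tag{2}$$

*(ii) With the context-dependent rate,*
$$R_T\le18+\frac{14}{\sqrt\eta}\sqrt{\bar KTL}+336\min\Big\{\sqrt{\eta|\mathcal A|TL},\ \Big(1+\frac{3\eta}d\Big)|\mathcal A|L\Big\}.$$
*In particular, (2) also holds for this rate whenever $T/L\ge(1+3\eta/d)^2|\mathcal A|^2/(\eta\bar K)$.*

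Both rates therefore have regret $\mathcal O(\sqrt{\bar KTL})$ as $T$ grows, which is the bound in the original theorem. For a fixed instance and fixed $\delta$, the extra term in (ii) is $\mathcal O(\log\log T)$. The next result shows that it cannot simply be deleted.

**Proposition 3.1** *Fix $\eta$ and $\delta$. In the Example, let $k$ be a perfect square and $T=k^{5/2}$. For some choice of $f^*\in\mathcal F$, the context-dependent rate gives $R_T\ge T^{3/5}/2$ with probability tending to one as $k\to\infty$. On these instances, $\sqrt{\bar KTL}=\mathcal O(\sqrt{T\log T})$.*

So for the context-dependent rate, the original bound is false if it is read as uniform over all instances and horizons. The step that fails in the original proof is inequality (11) of its Lemma B.2. There, the expectation of $\sqrt{K(W)}$ times an estimated gap is replaced by the product of the two expectations.

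### 3.2 The two lemmas

Fix a context, and view reward functions as vectors on its $K$ remaining actions. With $\Delta(a)=\max f^*-f^*(a)$, define the potential
$$\Phi(f)=\max_a\Big\{|f(a)-f^*(a)|-\tfrac12\Delta(a)\Big\}.$$
The discount forgives errors on bad actions, which are the actions that IGW should sample rarely. Note that $\Phi(f^*)=0$, and that $\Phi(f)\le1$ when $f$ and $f^*$ take values in $[0,1]$.

**Lemma 3.1** *Let $f^*,f,g\in\mathbb R^K$, $\gamma>0$ and $p=\mathrm{IGW}(f,\gamma)$. Then*
$$\sum_ap(a)\Delta(a)\le8\Phi(f)-16\Phi(g)+\frac{4K}\gamma+32\gamma\sum_ap(a)\big(g(a)-f^*(a)\big)^2.$$

We will take $f=\hat f_m$ and $g=\hat f_{m+1}$. The epochs double in length, so the terms with coefficients 8 and 16 cancel in the sum. What remains to be controlled is
$$e_m(w)=\sum_ap_m(a\mid w)\big(\hat f_{m+1}(w,a)-f^*(w,a)\big)^2.$$
The algorithm never computes $\hat f_{M+1}$, so we are free to set $\hat f_{M+1}=f^*$. Then $e_M=0$.

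**Lemma 3.2** *With probability at least $1-\delta$,*
$$n_m\,\mathbb E_W[e_m(W)]\le3L\qquad\text{for all }2\le m\le M.\tag{3}$$

Table 1 compares the resulting proof with the original one.

| Step in the original proof | Replacement |
|---|---|
| Product measure on all policies | Not needed |
| Implicit optimization problem | The two inequalities (1) |
| Policy evaluation bound over past epochs | One use of AM–GM |
| Two-sided induction over epochs | The definition of $\Phi$ and a telescoping sum |
| Cited least squares guarantee | Direct proof of Lemma 3.2 |

Table 1: Comparison with Appendix B.8 of Gong and Zhang (2023).

## 4 Conclusion

The regret of IGW with offline regression is controlled by a single potential of the current predictor. The reduction to regression, inequality (7) below, is deterministic and holds for arbitrary positive learning rates. It also explains why the averaged rate is safer: a context-dependent rate reweights the squared error, while least squares controls only its unweighted mean.

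Appendix A contains all the proofs.

## A Deferred Proofs

### A.1 Proof of Lemma 3.1

*Proof.* By definition, $|f(a)-f^*(a)|\le\Phi(f)+\Delta(a)/2$. Hence $f(a)\le\max f^*+\Phi(f)$ for every action, and $f(a^*)\ge\max f^*-\Phi(f)$ for an optimal action $a^*$. Thus $|\max f-\max f^*|\le\Phi(f)$, and the triangle inequality gives
$$|\hat\Delta(a)-\Delta(a)|\le\tfrac12\Delta(a)+2\Phi(f).\tag{4}$$

One side of (4) says $\Delta\le2\hat\Delta+4\Phi(f)$. By (1),
$$\sum_ap(a)\Delta(a)\le\frac{2K}\gamma+4\Phi(f).\tag{5}$$

Put $e=\sum_ap(a)(g(a)-f^*(a))^2$. For every action, AM–GM, (1) and the other side of (4) give
$$
\begin{aligned}
|g(a)-f^*(a)|&\le2\gamma p(a)\big(g(a)-f^*(a)\big)^2+\frac1{8\gamma p(a)}\\
&\le2\gamma e+\frac K{8\gamma}+\frac3{16}\Delta(a)+\frac14\Phi(f).
\end{aligned}
$$
Subtract $\Delta(a)/2$, maximize over $a$ and multiply by 16:
$$16\Phi(g)\le32\gamma e+\frac{2K}\gamma+4\Phi(f).\tag{6}$$
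Adding (5) and (6) proves the lemma. $\square$

### A.2 Proof of Lemma 3.2

We use Hoeffding's lemma (Hoeffding, 1963): if $Y\in[0,1]$, then $\mathbb E\exp(s(Y-\mathbb EY))\le\exp(s^2/8)$ for every real $s$.

*Proof.* For a fixed $f\in\mathcal F^*$, put $x_t=(f-f^*)(w_t,a_t)$ and $v_t(f)=\mathbb E[x_t^2\mid\mathcal H_{t-1}]$. The excess square loss of $f$ is
$$Z_t(f)=(f(w_t,a_t)-y_t)^2-(f^*(w_t,a_t)-y_t)^2=x_t^2-2x_t\big(y_t-f^*(w_t,a_t)\big).$$
Apply Hoeffding's lemma given $(\mathcal H_{t-1},w_t,a_t)$, and then use $\exp(-u/2)\le1-u/3$ on $[0,1]$:
$$\mathbb E[\exp(-Z_t(f))\mid\mathcal H_{t-1}]\le\mathbb E[\exp(-x_t^2/2)\mid\mathcal H_{t-1}]\le1-v_t(f)/3\le\exp(-v_t(f)/3).$$
By the tower rule, for $2\le m<M$,
$$\mathbb E\sum_{f\in\mathcal F^*}\exp\Big(\sum_{t\le2n_m}\big(v_t(f)/3-Z_t(f)\big)\Big)\le|\mathcal F^*|.$$

Keep only the term $f=\hat f_{m+1}$. It has $\sum_tZ_t(f)\le0$, because it minimizes the square loss over a class containing $f^*$. It also has $v_t(f)=\mathbb E_W[e_m]$ in each of the $n_m$ rounds of epoch $m$, and $v_t(f)\ge0$ in the earlier rounds. Therefore
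$$\mathbb E\exp\big(n_m\mathbb E_W[e_m]/3\big)\le|\mathcal F^*|.$$
By Markov's inequality, (3) fails at $m$ with probability at most $|\mathcal F^*|\exp(-L)=\delta/(2\log T)$. There are $M-2\le2\log T$ such epochs, and the case $m=M$ is trivial. A union bound completes the proof. $\square$

### A.3 Proof of Theorem 3.1

*Proof.* For $2\le m\le M$, apply Lemma 3.1 at each context with $f=\hat f_m$ and $g=\hat f_{m+1}$. Average over the context and multiply by $n_m$. Writing $\phi_m=\mathbb E_W[\Phi(\hat f_m(W,\cdot))]$, we find that the regret of epoch $m$ is at most
$$8n_m\phi_m-8n_{m+1}\phi_{m+1}+4n_m\mathbb E_W[K/\gamma_m]+32n_m\mathbb E_W[\gamma_me_m].$$
The first epoch costs at most 2, while $8n_2\phi_2\le16$ and $\phi_{M+1}=0$. Summing gives
$$R_T\le18+4\sum_{m=2}^Mn_m\mathbb E_W[K/\gamma_m]+32\sum_{m=2}^Mn_m\mathbb E_W[\gamma_me_m].\tag{7}$$

Assume now that (3) holds. A finite geometric progression with ratio $\sqrt2$ sums to at most $3.5$ times its largest term, so $\sum_{m\le M}\sqrt{n_m}\le3.5\sqrt T$. Since $\mathbb E_W\sqrt K\le\sqrt{\bar K}$, both rates satisfy
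$$n_m\mathbb E_W[K/\gamma_m]\le\sqrt{\bar Kn_mL/\eta}.$$
The first sum in (7) therefore contributes at most $14\sqrt{\bar KTL/\eta}$.

**Case 1: the averaged rate.** Here $\gamma_m$ does not depend on the context. By (3), the second sum contributes at most
$$96L\sum_{m=2}^M\gamma_m\le336\sqrt{\eta\bar KTL}.$$
This proves (i).

**Case 2: the context-dependent rate.** Here $\gamma_m(w)\le\Gamma_m:=\sqrt{\eta|\mathcal A|n_m/L}$. If $\mathbb E_W[e_m]=0$ for every $m\ge2$, the second sum vanishes. Otherwise, let $j$ be the last epoch with $\mathbb E_W[e_j]>0$. By (3), the second sum contributes at most
$$96L\sum_{m=2}^j\Gamma_m\le336L\,\Gamma_j.$$

We bound $\Gamma_j$ in two ways. First, $n_j\le T$ gives $\Gamma_j\le\sqrt{\eta|\mathcal A|T/L}$. Second, estimated gaps are at most 1, so (1) gives $p_j(a\mid w)\ge1/(|\mathcal A|+\Gamma_j)$ on $\mathcal A^*(w)$. Since $\mathbb E_W[e_j]>0$, the definition of $d$ yields
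$$3L\ge n_j\mathbb E_W[e_j]\ge\frac{n_jd}{|\mathcal A|+\Gamma_j}.$$
With $z=\Gamma_j/|\mathcal A|$ and $c=3\eta/d$, this reads $z^2\le c(1+z)$, which forces $z\le1+c$. Hence $\Gamma_j\le(1+3\eta/d)|\mathcal A|$, and the bound in (ii) follows.

Finally, the stated condition on $T/L$ is equivalent to $(1+3\eta/d)|\mathcal A|L\le\sqrt{\eta\bar KTL}$, which gives (2). $\square$

### A.4 Proof of Proposition 3.1

This proposition is not used in the proof of Theorem 3.1.

*Proof.* In the Example, $\bar K<2$ and $L=\mathcal O(\log k)$, so $\sqrt{\bar KTL}=\mathcal O(\sqrt{T\log T})$.

Consider an auxiliary run of the algorithm in which every reward at context 1 is zero and the rewards at context 0 are unchanged. Let $S$ be the set of actions that, at context 1, are ever played or are greedy in some epoch.

Every nongreedy action at context 1 has estimated gap 1. A round of epoch $m\ge2$ therefore produces a nongreedy play at context 1 with probability at most $\frac1k\cdot\frac k{\gamma_m(1)}$. Counting also the $M$ greedy actions and the first two rounds,
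$$\mathbb E|S|\le M+2+\sum_{m=2}^M\frac{n_m}{\gamma_m(1)}\le M+2+3.5\sqrt{\frac{TL}{\eta k}}=\mathcal O\big(k^{3/4}\sqrt{\log k}\big).$$
Hence some action $i=i(k)$ has $\mathbb P(i\in S)\le\mathbb E|S|/k\to0$.

Take $f^*=f_i$, and run the algorithm with the same contexts and internal randomness as in the auxiliary run. On the event $i\notin S$, the two runs receive the same rewards and coincide. Action $i$ is then never greedy at context 1, so $p_m(i\mid1)\le1/k$ in every epoch. All other actions have true gap 1 there. Thus, on this event,
$$R_T\ge\frac Tk\Big(1-\frac1k\Big)\ge\frac12T^{3/5}.\qquad\square$$
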